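# ALGORITHMS FOR SPLIT COMMON NULL POINT PROBLEM IN SEPARABLE HILBERT SPACES WITHOUT EVALUATION OF THE FORWARD OPERATOR

Claude

*Autonomous unpublished manuscript*

*Abstract.* Dilshad, Akram and Ahmad proved weak and strong convergence of two algorithms for the consistent split common null point problem with maximal monotone operators. Their algorithms evaluate a bounded linear operator $A:H_1\to H_2$ and its adjoint, but do not use $\|A\|$. We show that, if $H_2$ is separable and $A^*$ is available exactly, the evaluations of $A$ are not needed either. After an explicit correction, $A$ may be replaced by any Lipschitz map, including zero, and both theorems hold with the same parameter conditions and the same conclusions. We also study when $A^*$ can be dropped instead. Suppose that $H_1$ is separable and that the solution nearest to the anchor is known to lie in a Banach space $E$ continuously embedded in $H_1$. Then convergence to it can be guaranteed without $A^*$ if and only if the embedding is compact. The impossibility part covers randomized methods and weak convergence.

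*Mathematics subject classification (2020):* 47H05, 47J25, 65J10, 65Y20.

*Keywords and phrases:* Split common null point problem, self-adaptive step size, unmatched operator pair, adjoint-free method, strong convergence.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. The split feasibility problem of Censor and Elfving [10] asks for a point of a closed convex set $C\subseteq H_1$ whose image lies in a closed convex set $Q\subseteq H_2$. Byrne et al. [8] replaced the normal cones of these sets by maximal monotone operators $B_1:H_1\to2^{H_1}$ and $B_2:H_2\to2^{H_2}$. The result is the split common null point problem (in short, $S_pCNPP$):

$$\text{find } x^*\in H_1 \text{ such that } 0\in B_1(x^*) \text{ and } 0\in B_2(Ax^*). \tag{1.1}$$

We denote its solution set, which is closed and convex, by $\Pi$. Fix $\lambda>0$ and put $J_i=(I+\lambda B_i)^{-1}$. The iteration studied in [8] is

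$$x_{n+1}=J_1\big(x_n-\gamma A^*(I-J_2)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2 .$$

Step sizes that avoid $\|A\|$ were given by López et al. [18] for split feasibility and by Wang [26] for split common fixed points. For (1.1), Dilshad, Akram and Ahmad [13] considered

$$u_n=(I-J_1)x_n+A^*(I-J_2)Ax_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)(x_n-\gamma_nu_n), \tag{1.2}$$

$$\gamma_n=\frac{\|(I-J_1)x_n\|^2+\|(I-J_2)Ax_n\|^2}{\|u_n\|^2}. \tag{1.3}$$

This is the step size used in the proofs of [13]; the displayed algorithms there have an extra $A^*$ in the numerator. Suppose that $\Pi\ne\emptyset$. If $\alpha_n\equiv0$, then $\{x_n\}$ converges weakly to a solution [13, Theorem 2.1]. If $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to P_\Pi u$ [13, Theorem 2.2]. Inertial, hybrid and Banach space methods with self-adaptive steps can be found in [23, 25, 27].

These methods all require an exactly matched pair $A$, $A^*$. In tomography the two operators are often implemented separately and do not match. Unmatched pairs have been analyzed by Dong et al. [14], Lorenz and Schneppe [19], and Chouzenoux, Pesquet and Roldán [11]. In those works the adjoint is the inexact member. The mismatch is offset by regularization or monotonicity assumptions, and the limit in general solves a perturbed problem. Lorenz, Schneppe and Tondji [20] solved finite-dimensional least squares problems without any adjoint, and Boullé et al. [6] studied adjoint-free operator learning under prior regularity information.

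For linear equations, an asymmetry between $A$ and $A^*$ is classical. The dual least squares method is built from values of $A^*$ and converges for every consistent equation; see Natterer [22] and [16, Section 3.3]. The least squares projection method is built from values of $A$, and Seidman [24] showed that it can diverge; see also [1]. These facts concern two particular linear methods.

Motivated by this work, we determine which of the two operators is needed for (1.1).

1. **The forward operator is not needed.** Let $H_2$ be separable. Algorithm 2.1 uses $A^*$ and an arbitrary Lipschitz map $W$ in place of $A$. It satisfies both convergence theorems of [13] (Theorems 2.1 and 2.2). No relation between $W$ and $A$ is assumed, and $W=0$ is allowed. The algorithm is explicit, uses no operator norm, and stores a fixed number of vectors. For $W=A$ it is exactly (1.2)–(1.3).

2. **The adjoint can be traded for compactness.** Let $H_1$ be separable. Algorithm 2.2 uses one value of $A$ per iteration and no value of $A^*$. It converges strongly to $P_\Pi u$ whenever this point lies in a prescribed countable union of compact sets (Theorem 2.3).

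3. **For Banach regularity classes, compactness is necessary.** If the class is not compactly embedded in $H_1$, no adjoint-free method guarantees even weak convergence with probability $2/3$ (Theorem 2.4). An approximate adjoint with a fixed, arbitrarily small error is also insufficient in general (Corollary 2.1).

To the best of our knowledge these results are new. The closest alternative to the first one is to describe the graph of $A$ by countably many hyperplanes in $H_1\times H_2$ and to use row-action iterations [7, 9]. That approach also avoids evaluations of $A$, but it works in the product norm. It therefore does not give Fejér monotonicity in $H_1$ or the limit $P_\Pi u$.

Several of our tools come from earlier work. Separating half-spaces built from arbitrary graph points are taken from projective splitting [12, 15], and our correction is a damped Kaczmarz step [9]. The anchor is due to Halpern [17], and Lemma 2.2 adapts the subsequence argument of Maingé [21]. Coupling a tolerance to a discretization error, as in Algorithm 2.2, is standard in regularization theory [16]. Hiding information in remote coordinates is a familiar device in the theory of the solvability complexity index [4]. Here it has to withstand exact, random queries of infinite support.

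We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_K$ for the metric projection onto $K$, and $t^+=\max\{t,0\}$. If $B$ is maximal monotone, its resolvent $J$ is firmly nonexpansive and $\operatorname{Fix}J=B^{-1}(0)$ [3]. Since $(z-Jz)/\lambda\in B(Jz)$, monotonicity gives

$$\langle z-Jz,\,Jz-q\rangle\ge0\qquad\text{for all } z \text{ and all } q\in B^{-1}(0). \tag{1.4}$$

**DEFINITION 1.1.** A sequence $\{x_n\}$ is *Fejér monotone* with respect to $K$ if $\|x_{n+1}-p\|\le\|x_n-p\|$ for all $n$ and all $p\in K$.

**LEMMA 1.1.** (Demiclosedness principle [3]) *If $T$ is nonexpansive on a Hilbert space, $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$, then $Tv=v$.*

**LEMMA 1.2.** [2] *Let $\{x_n\}$ be Fejér monotone with respect to a nonempty closed convex set $K$ that contains all its weak cluster points. Then $\{P_Kx_n\}$ converges strongly to some $x^*\in K$, and $x_n\rightharpoonup x^*$.*

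For $\mu\in\mathbb R^{\mathbb N}$, let $\mathcal N_\mu$ be the law of a sequence of independent normal variables with means $\mu_i$ and variance one. We write $d_{TV}$ for the total variation distance between probability measures.

**LEMMA 1.3.** (Cameron–Martin; see [5, Section 2.4]) *If $\mu,\mu'\in\ell^2$, then $\mathcal N_\mu$ and $\mathcal N_{\mu'}$ are mutually absolutely continuous, and $d_{TV}(\mathcal N_\mu,\mathcal N_{\mu'})\le\|\mu-\mu'\|_{\ell^2}$.*

## 2. Main results

Throughout, $B_1$ and $B_2$ are maximal monotone and $A$ is bounded and linear. In the analysis of Algorithms 2.1 and 2.2 we assume that $\Pi\ne\emptyset$. The constant $L=(1+\|A\|^2)^{1/2}$ appears only in proofs. For $v\in H_1$ and $\phi\in\mathbb R$, put

$$\gamma(\phi,v)=\phi^+/\|v\|^2\quad\text{if } v\ne0,\qquad \gamma(\phi,0)=0 .$$

We begin with two lemmas that serve both algorithms.

**LEMMA 2.1.** *Let $\langle v,x-p\rangle\ge\phi$ and $y=x-\gamma(\phi,v)v$. Then*

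$$\|y-p\|^2\le\|x-p\|^2-\|y-x\|^2\qquad\text{and}\qquad\phi\le\|v\|\,\|y-x\|.$$

*Proof.* If $\phi\le0$, then $y=x$ and both claims hold. If $\phi>0$, then $v\neq0$ and $\|y-x\|=\phi/\|v\|$. Expanding the square gives $\|y-p\|^2\le\|x-p\|^2-2\phi^2/\|v\|^2+\phi^2/\|v\|^2$. $\square$

Without $A$, a single short step will not imply a small residual. We shall use long runs of short steps instead.

**DEFINITION 2.1.** Sequences $\{x_n\},\{y_n\}$ in $H_1$ have the *window property* if $\bar x\in\Pi$ whenever $n_k\to\infty$, $x_{n_k}\rightharpoonup\bar x$, and

$$\lim_{k\to\infty}\|y_{n_k-j}-x_{n_k-j}\|=0\qquad\text{for every } j\ge1 .$$

**LEMMA 2.2.** *Let $p=P_\Pi u$, $\alpha_n\in[0,1)$ and $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$. Suppose that, for all sufficiently large $n$,*

$$\|y_n-p\|^2\le\|x_n-p\|^2-\|y_n-x_n\|^2. \tag{2.1}$$

*Then $\{x_n\}$ is bounded. If, in addition, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and the window property holds, then $x_n\to p$.*

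*Proof.* For large $n$ we have $\|x_{n+1}-p\|\le\max\{\|u-p\|,\|x_n-p\|\}$, so $\{x_n\}$ is bounded.

Put $\Delta_n=\|x_n-p\|^2$ and $t_n=\|y_n-x_n\|$. The inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ and (2.1) give, for large $n$,

$$\Delta_{n+1}\le(1-\alpha_n)(\Delta_n-t_n^2)+2\alpha_n\langle u-p,x_{n+1}-p\rangle . \tag{2.2}$$

In particular, $\Delta_{n+1}+t_n^2\le\Delta_n+o(1)$. Suppose that $\Delta:=\limsup\Delta_n>0$.

Consider any subsequence with $\Delta_{n_k}\to\Delta$. The last inequality forces $\Delta_{n_k-1}\to\Delta$ and $t_{n_k-1}\to0$. Repeating this argument, we get $t_{n_k-j}\to0$ for every $j\ge1$. By the window property, all weak cluster points of $\{x_{n_k}\}$ lie in $\Pi$. Since $p=P_\Pi u$, it follows that $\limsup_k\langle u-p,x_{n_k}-p\rangle\le0$.

As this holds for every such subsequence, there are $\delta\in(0,\Delta/4)$ and $N$ such that, for $n\ge N$, inequality (2.2) is valid and

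$$\Delta_n\ge\Delta-\delta\quad\Longrightarrow\quad2\langle u-p,x_n-p\rangle\le\Delta/2 .$$

If $n\ge N$ and $\Delta_{n+1}\ge\Delta-\delta$, then (2.2) yields

$$0<\Delta_{n+1}-\Delta/2\le(1-\alpha_n)(\Delta_n-\Delta/2),$$

and hence $\Delta_n\ge\Delta_{n+1}\ge\Delta-\delta$. There are arbitrarily large $m$ with $\Delta_m\ge\Delta-\delta$. Backward induction from such an $m$ gives

$$\Delta/4\le\Delta_N\prod_{n=N}^{m-1}(1-\alpha_n).$$

The product tends to zero as $m\to\infty$, a contradiction. $\square$

Let $H_2$ be separable. Fix vectors $f_1,f_2,\dots$ of norm at most one whose span is dense in $H_2$; repetitions are allowed. For $n\ge0$ define the probe

$$e_n=f_i\quad\text{if } n+1 \text{ is an odd multiple of } 2^{i-1}.$$

Any $2^m$ consecutive probes include each of $f_1,\dots,f_m$.

**ALGORITHM 2.1.** *Choose $x_0,u\in H_1$, a sequence $\{\alpha_n\}\subset[0,1)$ and any Lipschitz map $W:H_1\to H_2$. Set $\zeta_0=0\in H_2$.*

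*Step 1. Compute*

$$z_n=Wx_n+\zeta_n,\qquad a_n=x_n-J_1x_n,\qquad b_n=z_n-J_2z_n,$$

$$u_n=a_n+A^*b_n,\qquad \phi_n=\|a_n\|^2+\langle A^*b_n,x_n\rangle-\langle b_n,J_2z_n\rangle,$$

$$y_n=x_n-\gamma(\phi_n,u_n)u_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n .$$

*Step 2. Let $c_n$ be the unique vector in $\operatorname{span}\{b_n,e_n\}$ such that*

$$\langle c_n,v\rangle=\langle x_n,A^*v\rangle-\langle z_n,v\rangle\qquad\text{for } v\in\{b_n,e_n\}. \tag{2.3}$$

*Set*

$$\zeta_{n+1}=\frac{\zeta_n+c_n}{1+\|x_{n+1}-x_n\|},$$

*and return to Step 1 with $n+1$ in place of $n$.*

For the analysis, put

$$d_n=Ax_n-z_n,\quad r_n=(\|a_n\|^2+\|b_n\|^2)^{1/2},\quad s_n=\|x_{n+1}-x_n\|,\quad t_n=\|y_n-x_n\| .$$

By (2.3), $c_n$ is the orthogonal projection of the unknown error $d_n$ onto $\operatorname{span}\{b_n,e_n\}$.

**REMARK 2.1.** An iteration evaluates each resolvent once, $W$ once and $A^*$ twice. System (2.3) has at most two unknowns. If $W=A$, induction gives $\zeta_n=d_n=c_n=0$ and $\phi_n=r_n^2$, so the algorithm reduces to (1.2)–(1.3). In that case the probes and the separability of $H_2$ play no role in the proofs below. Thus both theorems of [13] are recovered in full.

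**LEMMA 2.3.** *The sequences of Algorithm 2.1 satisfy (2.1) for every $n\ge0$ and every $p\in\Pi$. Moreover,*

$$r_n\le Lt_n+\|c_n\| . \tag{2.4}$$

*Proof.* Let $p\in\Pi$. By (1.4), $\langle a_n,x_n-p\rangle\ge\|a_n\|^2$ and $\langle b_n,J_2z_n-Ap\rangle\ge0$. Therefore

$$\langle u_n,x_n-p\rangle\ge\|a_n\|^2+\langle b_n,Ax_n-J_2z_n\rangle=\phi_n,$$

and Lemma 2.1 gives (2.1).

Since $Ax_n-J_2z_n=b_n+d_n$ and $\langle b_n,d_n\rangle=\langle b_n,c_n\rangle$, we have $\phi_n=r_n^2+\langle b_n,c_n\rangle$. Also $\|u_n\|\le\|a_n\|+\|A\|\|b_n\|\le Lr_n$. The second inequality of Lemma 2.1 now gives $r_n^2\le Lr_nt_n+r_n\|c_n\|$, which proves (2.4). $\square$

**LEMMA 2.4.** *If $\alpha_n\to0$, the sequences of Algorithm 2.1 have the window property.*

*Proof.* By Lemmas 2.2 and 2.3, $\{x_n\}$ is bounded. The map $D=A-W$ is Lipschitz, so

$$M=\operatorname{Lip}(D)+\sup_n\|Dx_n\|<\infty .$$

Since $d_n=Dx_n-\zeta_n$, Step 2 gives

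$$(1+s_n)d_{n+1}=(d_n-c_n)+(Dx_{n+1}-Dx_n)+s_nDx_{n+1}.$$

Consequently there is $v_n$ with $\|v_n\|\le M$ such that

$$d_{n+1}=\frac1{1+s_n}(d_n-c_n)+\frac{s_n}{1+s_n}v_n . \tag{2.5}$$

We have $\|d_0\|\le M$ and $\|d_n-c_n\|^2=\|d_n\|^2-\|c_n\|^2$. By induction and convexity of the squared norm,

$$\|d_n\|\le M,\qquad\|d_{n+1}\|^2\le\|d_n\|^2-\|c_n\|^2+M^2s_n . \tag{2.6}$$

Identity (2.5) also reads $d_{n+1}-d_n=-c_n+s_n(v_n-d_{n+1})$, so

$$\|d_{n+1}-d_n\|\le\|c_n\|+2Ms_n . \tag{2.7}$$

Now let $n_k\to\infty$, $x_{n_k}\rightharpoonup\bar x$, and $t_{n_k-j}\to0$ for every $j\ge1$. Since $s_n\le\alpha_n\|u-x_n\|+t_n$, we also have $s_{n_k-j}\to0$ for every $j\ge1$.

Fix $m\ge1$ and a positive integer $N\ge2^{m+1}m^2M^2$. Choose $k=k(m)\ge m$ so large that $n_k\ge N2^m$ and the window $\mathcal I=\{n_k-N2^m,\dots,n_k-1\}$ satisfies

$$\sum_{n\in\mathcal I}(s_n+t_n)\le1/m .$$

Summing (2.6) gives $\sum_{n\in\mathcal I}\|c_n\|^2\le2M^2$. Divide $\mathcal I$ into $N$ blocks of $2^m$ consecutive indices. On one block $\mathcal I'$ the sum of $\|c_n\|^2$ is at most $2M^2/N$. By the Cauchy–Schwarz inequality,

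$$\sum_{n\in\mathcal I'}\|c_n\|\le1/m .$$

Let $l_m$ be the first index of $\mathcal I'$. By the choice of $k$ and by (2.4),

$$\|x_{l_m}-x_{n_{k(m)}}\|\le1/m,\qquad r_{l_m}\le(L+1)/m . \tag{2.8}$$

For each $i\le m$ there is $n\in\mathcal I'$ with $e_n=f_i$, and then $\langle d_n,f_i\rangle=\langle c_n,f_i\rangle$. Hence (2.7) gives

$$|\langle d_{l_m},f_i\rangle|\le\|c_n\|+\|d_n-d_{l_m}\|\le(1+2M)/m . \tag{2.9}$$

Let $m\to\infty$. Since $\{d_n\}$ is bounded and the $f_i$ have dense span, (2.9) shows that $d_{l_m}\rightharpoonup0$. By (2.8), $x_{l_m}\rightharpoonup\bar x$, and therefore $z_{l_m}=Ax_{l_m}-d_{l_m}\rightharpoonup A\bar x$. Again by (2.8), $(I-J_1)x_{l_m}\to0$ and $(I-J_2)z_{l_m}\to0$. Lemma 1.1 gives $J_1\bar x=\bar x$ and $J_2A\bar x=A\bar x$, that is, $\bar x\in\Pi$. $\square$

**THEOREM 2.1.** *Let $H_1,H_2$ be real Hilbert spaces with $H_2$ separable. Let $B_1,B_2$ be maximal monotone, let $A$ be bounded and linear, and suppose that $\Pi\ne\emptyset$. Let $W:H_1\to H_2$ be any Lipschitz map. If $\alpha_n\equiv0$, the sequence $\{x_n\}$ of Algorithm 2.1 is Fejér monotone with respect to $\Pi$ and converges weakly to a solution $x^*$ of (1.1), where $x^*=\lim_nP_\Pi x_n$.*

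*Proof.* Here $x_{n+1}=y_n$. Lemma 2.3 gives Fejér monotonicity and $\sum t_n^2<\infty$. Thus $t_n\to0$, and Lemma 2.4 shows that every weak cluster point lies in $\Pi$. Apply Lemma 1.2. $\square$

**THEOREM 2.2.** *Let $H_1,H_2,B_1,B_2,A$ and $W$ be as in Theorem 2.1. If $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the sequence $\{x_n\}$ of Algorithm 2.1 converges strongly to $P_\Pi u$. In particular, for $W=0$ this limit is obtained without any evaluation of $A$.*

*Proof.* Lemma 2.3 gives (2.1), and Lemma 2.4 gives the window property. The conclusion follows from Lemma 2.2. $\square$

**REMARK 2.2.** Separability cannot be omitted for deterministic methods that see $A$ only through values of $A^*$. Let $H_2$ be nonseparable, $H_1=\mathbb R$, $B_1=0$ and $u=2$, and let $B_2$ be the normal cone of the closed unit ball. For $A=0$ we have $P_\Pi u=2$. On this instance the method evaluates $A^*$ at countably many vectors, so some unit vector $f$ is orthogonal to all of them. The operator $Ax=xf$ produces the same answers and the same iterates, but now $P_\Pi u=1$.

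We turn to the opposite situation, in which $A$ is available and $A^*$ is not. Let $H_1$ be separable, with orthonormal basis $\{g_i\}$. Let $P_n$ be the projection onto the span of the first $n$ basis vectors, with $P_0=0$ and $P_n=I$ if $n\ge\dim H_1$. Put $A_n=AP_n$. Both

$$A_nx=\sum_{i\le n}\langle x,g_i\rangle Ag_i\qquad\text{and}\qquad A_n^*y=\sum_{i\le n}\langle y,Ag_i\rangle g_i$$

can be computed from the stored vectors $Ag_i$, $i\le n$.

**ALGORITHM 2.2.** *Choose $x_0,u\in H_1$, a sequence $\{\alpha_n\}\subset(0,1)$ and positive tolerances $\tau_n\to0$.*

*Step 1. Compute*

$$a_n=(I-J_1)x_n,\qquad b_n=(I-J_2)A_nx_n,\qquad u_n=a_n+A_n^*b_n,$$

$$\phi_n=\|a_n\|^2+\|b_n\|^2-\tau_n\|b_n\|,\qquad y_n=x_n-\gamma(\phi_n,u_n)u_n,$$

$$x_{n+1}=\alpha_nu+(1-\alpha_n)y_n .$$

*Step 2. If $n<\dim H_1$, evaluate and store $Ag_{n+1}$. Return to Step 1 with $n+1$ in place of $n$.*

**THEOREM 2.3.** *Let $H_1$ be separable, $\Pi\ne\emptyset$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. If $p=P_\Pi u$ satisfies*

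$$\|p-P_np\|=o(\tau_n), \tag{2.10}$$

*then the sequence $\{x_n\}$ of Algorithm 2.2 converges strongly to $p$. For every countable union $S$ of compact subsets of $H_1$, the tolerances can be chosen, depending only on $S$ and the basis, so that (2.10) holds for all $p\in S$.*

*Proof.* By (2.10), $\|Ap-A_np\|\le\tau_n$ for all large $n$. For such $n$, (1.4) gives

$$\langle u_n,x_n-p\rangle\ge\|a_n\|^2+\langle b_n,A_nx_n-Ap\rangle+\langle b_n,Ap-A_np\rangle\ge\phi_n .$$

Define $r_n$ and $t_n$ as before. Lemma 2.1 yields (2.1), so $\{x_n\}$ is bounded. Since $\|u_n\|\le Lr_n$, the same lemma yields $r_n\le Lt_n+\tau_n$ for large $n$.

To verify the window property, let $x_{n_k}\rightharpoonup\bar x$ and $t_{l_k}\to0$, where $l_k=n_k-1\to\infty$. Then $x_{n_k}-x_{l_k}\to0$ and $r_{l_k}\to0$. For every $v\in H_1$,

$$\langle P_{l_k}x_{l_k},v\rangle=\langle x_{l_k},P_{l_k}v\rangle\to\langle\bar x,v\rangle .$$

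Hence $A_{l_k}x_{l_k}\rightharpoonup A\bar x$, and Lemma 1.1 gives $\bar x\in\Pi$. By Lemma 2.2, $x_n\to p$.

Finally, let $S=\bigcup_{m\ge1}K_m$ with each $K_m$ nonempty and compact. For each $m$, the numbers $\varepsilon_{m,n}=\sup_{x\in K_m}\|x-P_nx\|$ tend to zero as $n\to\infty$. Define

$$\tau_n^2=\frac1{n+1}+\sum_{m\ge1}2^{-m}\min\{1,\varepsilon_{m,n}\}.$$

Then $\tau_n\to0$. For fixed $m$ and large $n$ we have $\varepsilon_{m,n}\le2^m\tau_n^2=o(\tau_n)$. $\square$

Unlike Theorem 2.2, this result needs prior information about the solution. We now show that such a restriction is unavoidable.

**DEFINITION 2.2.** Let $H_1,H_2$ be separable. An *adjoint-free method* consists of a random seed $\omega$ and measurable rules that, for each $n\ge1$,

- choose a query $q_n\in H_1$ from $(\omega,Aq_1,\dots,Aq_{n-1})$, and
- choose an output $x_n\in H_1$ from $(\omega,Aq_1,\dots,Aq_n)$.

The rules and the law of $\omega$ may depend arbitrarily on $B_1$, $B_2$ and $u$, but not on $A$. The method is *deterministic* if it does not use $\omega$.

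The answers $Aq_n$ are exact, and there is no restriction on memory or computation. A method that makes finitely many queries between two outputs fits this definition after repeating outputs.

**LEMMA 2.5.** *Let a Banach space $E$ be continuously but not compactly embedded in $H_1$. Then $E$ contains a sequence that is orthonormal in $H_1$ and bounded in $E$.*

*Proof.* There are $\delta>0$ and vectors $v_k$ with $\|v_k\|_E\le1$ and $\|v_k-v_l\|\ge\delta$ for $k\ne l$. Let $X\subset E$ be the span of the finitely many vectors already constructed. The bounded sequence $\{P_Xv_k\}$ has a convergent subsequence, and the two norms are equivalent on $X$. Hence, for suitable $k\ne l$, the vector $v=(I-P_X)(v_k-v_l)$ satisfies $\|v\|_E\le3$ and $\|v\|\ge\delta/2$. Take $v/\|v\|$ as the next vector. Its norm in $E$ is at most $6/\delta$. $\square$

Index such a sequence as $\{h_{i,j}\}_{i,j\ge1}$ and put $h_{i,\infty}=0$. The spaces $X_i=\overline{\operatorname{span}}\{h_{i,j}:j\ge1\}$ are mutually orthogonal. Let $Z_{ij}$ be independent standard normal variables, independent of the seed, and define

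$$G_i=\frac{8^{-i}}{100}\sum_{j\ge1}2^{-j}Z_{ij}h_{i,j},\qquad|G_i|_1=\frac{8^{-i}}{100}\sum_{j\ge1}2^{-j}|Z_{ij}| .$$

We have $\mathbb E\sum_i4^i|G_i|_1\le1/100$. By Markov's inequality, the event

$$\mathcal G=\{0<|G_i|_1\le4^{-i}\text{ for all } i\}$$

has probability at least $0.99$.

A *pattern* is a sequence $\sigma=(\sigma_i)_{i\ge1}$ with entries in $\{1,2,\dots,\infty\}$. For each pattern put

$$w_i=h_{i,\sigma_i}+G_i,\qquad A_\sigma x=(\langle w_i,x\rangle)_{i\ge1}. \tag{2.11}$$

The $w_i$ are orthogonal and almost surely form a bounded sequence. Thus $A_\sigma:H_1\to\ell^2$ is almost surely bounded. The next lemma shows that the small terms $G_i$ prevent a method from distinguishing a very large $\sigma_i$ from $\sigma_i=\infty$.

**LEMMA 2.6.** *For every adjoint-free method with $H_2=\ell^2$ there are positive integers $m_i$ with the following property. Give*

$$\mathcal P=\prod_{i\ge1}\{m_i,m_i+1,\dots,\infty\}$$

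*the compact metrizable product topology, each factor being a one-point compactification. Then, for every $n$, the law of the outputs $(x_1,\dots,x_n)$ on the random operator $A_\sigma$ is continuous in total variation as a function of $\sigma\in\mathcal P$.*

*Proof.* We first put the answers in a standard form. The covariance

$$[v,v']_i=\mathbb E\,\langle G_i,v\rangle\langle G_i,v'\rangle$$

is an inner product on $X_i$. From the queries $q_1,q_2,\dots$ construct $[\cdot,\cdot]_i$-orthonormal vectors $q_{1,i},q_{2,i},\dots\in X_i$ such that

$$P_{X_i}q_k\in\operatorname{span}\{q_{1,i},\dots,q_{k,i}\}.$$

To obtain $q_{k,i}$, apply a Gram–Schmidt step to $P_{X_i}q_k$. If that vector lies in the span of $q_{1,i},\dots,q_{k-1,i}$, use instead the first $h_{i,j}$ outside this span. Put

$$Y_k=(\langle w_i,q_{k,i}\rangle)_{i\ge1}\in\mathbb R^{\mathbb N},\qquad T_k=(\omega,Y_1,\dots,Y_k).$$

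By induction, $A_\sigma q_k$, $x_k$, $q_{k+1}$ and all $q_{k+1,i}$ are measurable functions of $T_k$, and these functions do not depend on $\sigma$. It therefore suffices to prove continuity of the law $\nu_\sigma^k$ of $T_k$.

For fixed $\sigma$, knowing $T_{k-1}$ is equivalent to knowing $\omega$ and all $\langle G_i,q_{l,i}\rangle$ with $l<k$. Each test vector is determined by the preceding history. Successive conditioning thus shows that, given $T_{k-1}$, the $G_i$ are independent, and each has its original Gaussian law conditioned on its $k-1$ observed linear functionals. The functional defined by $q_{k,i}$ is uncorrelated with these and has variance one. Hence the conditional law of $Y_k$ given $T_{k-1}$ is $\mathcal N_{\mu_k^\sigma}$, where

$$\mu_k^\sigma=(\langle h_{i,\sigma_i},q_{k,i}\rangle)_{i\ge1}. \tag{2.12}$$

Next we choose the $m_i$. Run the method on the reference pattern $*=(\infty,\infty,\dots)$, for which $\mu_k^*=0$. Since $h_{i,j}\rightharpoonup0$ as $j\to\infty$, we can take $m_i$ so large that

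$$\mathbb P\Big(\max_{k\le i}\,\sup_{j\ge m_i}|\langle h_{i,j},q_{k,i}\rangle|>2^{-i}\Big)\le2^{-i}.$$

By the Borel–Cantelli lemma, for every $k$,

$$\sum_{i\ge1}\sup_{j\ge m_i}|\langle h_{i,j},q_{k,i}\rangle|^2<\infty \tag{2.13}$$

for $\nu_*^{k-1}$-almost every history. At every history satisfying (2.13), dominated convergence shows that $\sigma\mapsto\mu_k^\sigma$ is a continuous map from $\mathcal P$ into $\ell^2$.

We now prove by induction on $k$ that $\nu_\sigma^k\ll\nu_*^k$ for all $\sigma\in\mathcal P$, and that $\sigma\mapsto\nu^k_\sigma$ is continuous. For $k=0$ all these measures equal the law of $\omega$.

Assume both claims for $k-1$. Then (2.13) holds $\nu_\sigma^{k-1}$-almost everywhere. By (2.12) and Lemma 1.3, $\nu_\sigma^k\ll\nu_*^k$, and for $\sigma'\in\mathcal P$,

$$d_{TV}(\nu_\sigma^k,\nu_{\sigma'}^k)\le d_{TV}(\nu_\sigma^{k-1},\nu_{\sigma'}^{k-1})+\int\min\{1,\|\mu_k^\sigma-\mu_k^{\sigma'}\|_{\ell^2}\}\,d\nu_\sigma^{k-1}.$$

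As $\sigma'\to\sigma$, the first term tends to zero by the induction hypothesis, and the second by dominated convergence. $\square$

**THEOREM 2.4.** *Let $H_1$ be a separable real Hilbert space and let $E$ be a Banach space continuously embedded in $H_1$. Put $\beta=(2^{-i})_{i\ge1}\in\ell^2$. The following statements are equivalent.*

*(i) The embedding of $E$ in $H_1$ is compact.*

*(ii) For every separable $H_2$, all maximal monotone $B_1,B_2$ and every $u\in H_1$, there is a deterministic adjoint-free method such that $x_n\to P_\Pi u$ for every bounded linear $A$ with $\Pi\ne\emptyset$ and $P_\Pi u\in E$.*

*(iii) For $H_2=\ell^2$, $B_1=0$ and $B_2z=z-\beta$, there is a possibly randomized adjoint-free method with the following property. For every surjective $A$ with $\|A\|\le2$ and $P_\Pi0\in E$, its outputs converge weakly to a point of $\Pi=\{x:Ax=\beta\}$ with probability at least $2/3$.*

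*In particular, (ii) and (iii) fail when $E=H_1$ is infinite-dimensional.*

*Proof.* If (i) holds, $E$ is contained in a countable union of compact sets, and Theorem 2.3 gives (ii). Statement (ii) with $u=0$ implies (iii).

Suppose that (iii) holds and (i) fails. Construct the operators (2.11) from Lemma 2.5, and let $\mathcal P$ be given by Lemma 2.6 for the method in (iii).

Let $\sigma$ have at most one infinite entry, and suppose that $\mathcal G$ occurs. The $w_i$ are orthogonal and nonzero, $\|w_i\|\le5/4$ for all $i$, and $\|w_i\|\ge3/4$ whenever $\sigma_i<\infty$. Thus $A_\sigma$ is surjective, $\|A_\sigma\|\le2$, and

$$P_\Pi0=\sum_{i\ge1}2^{-i}\frac{w_i}{\|w_i\|^2}.$$

The $w_i$ are bounded in $E$, so this series converges absolutely in $E$. Hence the guarantee in (iii) applies to $A_\sigma$. Moreover, if $\sigma_i=\infty$, every solution $x$ satisfies

$$2^{-i}=\langle G_i,x\rangle\le4^{-i}\|x\|,$$

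so that $\|x\|\ge2^i$.

A weakly convergent sequence is bounded, and the norm is weakly lower semicontinuous. Write $\mathbb P_\sigma$ for probability over both the seed and the $G_i$ when the method is run on $A_\sigma$. Since $0.99\cdot\frac23=0.66$, Fubini's theorem gives

$$\mathbb P_\sigma\big(\sup_n\|x_n\|<\infty\big)\ge0.66\quad\text{if all entries of } \sigma \text{ are finite}, \tag{2.14}$$

$$\mathbb P_\sigma\big(\sup_n\|x_n\|\ge2^i\big)\ge0.66\quad\text{if } \sigma_i \text{ is the only infinite entry}. \tag{2.15}$$

For $m\ge1$ let

$$O_m=\Big\{\sigma\in\mathcal P:\ \mathbb P_\sigma\big(\sup_n\|x_n\|>m\big)>\tfrac12\Big\}.$$

The probability in this definition is the supremum over $N$ of $\mathbb P_\sigma(\max_{n\le N}\|x_n\|>m)$. Each of these functions is continuous by Lemma 2.6, so $O_m$ is open.

A nonempty basic open subset of $\mathcal P$ restricts only finitely many entries, and it allows a finite value for each of them. It therefore contains a pattern whose only infinite entry has an index $i$ with $2^i>m$. By (2.15), $O_m$ is dense.

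The sets $\{\sigma\in\mathcal P:\sigma_i<\infty\}$ are also open and dense. By Baire's theorem, some pattern $\sigma$ with all entries finite belongs to every $O_m$. Letting $m\to\infty$, we obtain $\mathbb P_\sigma(\sup_n\|x_n\|=\infty)\ge1/2$. This contradicts (2.14). $\square$

Theorems 2.1 and 2.2 tolerate a Lipschitz error of any size in the forward operator. No fixed positive error level can be tolerated in general for the adjoint.

**COROLLARY 2.1.** *Let $H_1=H_2=\mathbb R\oplus\ell^2$, $V(t,y)=(t,0)$ and $0<\varepsilon\le1$. No adjoint-free method, even one that is randomized and knows $V$ and $\varepsilon$, converges weakly with probability at least $2/3$ to a solution of $\tilde Av=(0,\varepsilon\beta/2)$ for every surjective $\tilde A$ with $\|\tilde A\|=1$ and $\|\tilde A^*-V\|\le\varepsilon$.*

*Proof.* Let $A:\ell^2\to\ell^2$ be surjective with $\|A\|\le2$. The operator $\tilde A(t,x)=(t,\varepsilon Ax/2)$ has the stated properties, and each of its values is obtained from one value of $A$. The second components of the outputs of such a method would therefore satisfy Theorem 2.4(iii) with $E=H_1=\ell^2$, which is impossible. $\square$

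We close with a problem in which the forward operator is the harder one to evaluate.

**EXAMPLE 2.1.** Let $H_1=L^2(0,1)$ and $H_2=\ell^2$. Let $A$ be the Hausdorff moment operator,

$$(Ax)_i=\int_0^1t^{i-1}x(t)\,dt,\qquad(A^*y)(t)=\sum_{i\ge1}y_it^{i-1},$$

which is bounded by Hilbert's inequality. Let $B_1$ and $B_2$ be the normal cones of

$$C=\Big\{x:\ x\ge0,\ \int_0^1x(t)\,dt=1\Big\},\qquad Q=\{z:\|z\|\le\pi/\sqrt6\}.$$

The constant function $1$ has moments $1/i$, so the problem is consistent. Run Algorithm 2.1 with $W=0$, $\alpha_n=1/(n+2)$, and the standard basis of $\ell^2$ as $\{f_i\}$.

(i) Since $J_2z$ is a multiple of $z$, induction shows that $z_n$, $b_n$, $c_n$ and $e_n$ are supported on the first $1+\lfloor\log_2(n+1)\rfloor$ coordinates.

(ii) Consequently $A^*b_n$ and $A^*e_n$ are polynomials of degree at most $\log_2(n+1)$. Iteration $n$ needs only $O(\log(n+2))$ moments of $x_n$, whereas every step of (1.2) involves the whole infinite moment sequence.

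(iii) By Theorem 2.2, $x_n\to P_\Pi u$ in $L^2(0,1)$ for all $x_0$ and $u$.

## 3. Conclusions

For a consistent $S_pCNPP$ with separable $H_2$, the weak and strong convergence theorems of [13] require neither the norm of $A$ nor any value of $A$. Exact values of $A^*$ suffice, and any Lipschitz substitute for $A$ may be used without changing the strong limit $P_\Pi u$. The adjoint behaves differently. Over a Banach regularity class in a separable $H_1$, it can be dispensed with exactly when the class is compactly embedded, and randomization does not remove this restriction. Our convergence theorems are qualitative. Rates for Algorithm 2.1 under quantitative assumptions on $A-W$ and on the probes remain to be studied.
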